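# The Price of Missing Bids in Individually Fair Advertising Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chawla and Jagadeesan designed a truthful ad auction that treats users with similar bids similarly and obtains a constant fraction of the optimal social welfare, for any number $k$ of advertisers. Their guarantee compares users who receive bids from the same advertisers. Their experiments also compare users whose sets of bidders only overlap, and the auction still appears fair. We determine how far this observation can be turned into a theorem, for single-slot auctions that may leave the slot empty.

First, suppose that a common advertiser's allocation may differ between two users by at most $1-\lambda^{-2\ell}J^L$. Here $\lambda$ bounds the ratio of their common bids, $J$ is the Jaccard similarity of their sets of bidders, and $\ell>0$ and $L\ge1$ are parameters. We find the optimal approximation ratio to within $1/k$ for all parameters, and exactly for fixed $\ell,L$ and large $k$, where it is $(1+o(1))\sqrt{2L/k}$. A guarantee independent of $k$ is therefore impossible.

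Second, suppose that bids go missing independently with probability $\eta$, and that allocations may differ by an extra $\varepsilon$ except with probability $\gamma$. For fixed $\ell$, $\eta$ and $\gamma<2\eta(1-\eta)^2/(1+\eta)^2$, the best guarantee valid for all $k$ is $\Theta(\varepsilon^{2/3})$ as $\varepsilon\to0$. Our bounds on the leading constant match as $\gamma\to0$. One family of truthful, prior-free algorithms attains both results.

## 1 Introduction

An ad auction can treat similar users very differently even when every advertiser bids fairly. Individual fairness [7, 8] forbids this, and Chawla, Ilvento and Jagadeesan [3] began the study of auctions that respect it. Chawla and Jagadeesan [4] expressed the requirement as *value stability*: if every bid changes by a factor of at most $\lambda$, then no advertiser's allocation changes by more than $f_\ell(\lambda)=1-\lambda^{-2\ell}$. Their Inverse Proportional Allocation (IPA) algorithm meets this constraint and obtains a fraction
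$$\alpha_\ell=\min_{y\in[0,1]}\big(1-y^\ell+y^{\ell+1}\big)$$
of the optimal welfare. This fraction equals $3/4$ at $\ell=1$ and does not depend on the number of advertisers.

Value stability offers no protection once a single bid is missing. Suppose Alice and Bob receive identical bids from a hundred employers. A retailer also bids highly on Alice, but has run out of budget when Bob arrives. The ratio between its two bids is infinite, so Alice may lose all her job ads without any constraint being violated.

Missing bids are the norm in the sponsored search data studied in [4]. The experiments there compare two users when their sets of bidders have Jaccard similarity at least $0.67$. They measure the largest difference in allocation over the common bidders, and report its 90th percentile. IPA performs well on that dataset, but no theorem covers the comparison.

**We ask how much welfare an auction can guarantee if it must remain fair when bids are missing.**

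### 1.1 Our contributions

We formalize the comparison in two ways, and give matching algorithms and impossibility results for each. The impossibility results do not assume truthfulness. The algorithms leave the slot empty with some probability when there are few bids.

**Arbitrary missing bids.** We extend $f_\ell$ to the constraint $1-\lambda^{-2\ell}J^L$, where $J$ is the Jaccard similarity. A smaller $L$ gives stronger protection, and $L\to\infty$ recovers value stability.

**Theorem 1 (Informal).** *For $k\ge2$, $\ell>0$ and $L\ge1$, there is an explicit number $\beta=\beta(k,L)$ such that a truthful auction satisfies this constraint with approximation ratio $\min\{\alpha_\ell,\beta\}$. No auction satisfying it has ratio above $\min\{\alpha_\ell+1/k,\beta\}$. As $L/k\to0$, $\beta=(1+o(1))\sqrt{2L/k}$.*

Thus the independence from $k$ in [4] is lost. On the other hand, the two requirements do not compound: the ratio is the minimum of $\alpha_\ell$ and $\beta$, rather than their product. In particular, when $\beta\le\alpha_\ell$, value stability costs nothing beyond the price of missing bids.

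**Random missing bids.** The percentile reported in [4] suggests an average-case condition. We delete each bid independently with probability $\eta$. We then allow an extra difference of $\varepsilon$ in allocations, and a failure probability of $\gamma$.

**Theorem 2 (Informal).** *Fix $\ell>0$, $\eta\in(0,1)$ and $0<\gamma<2\eta(1-\eta)^2/(1+\eta)^2$. As $\varepsilon\to0$, the best ratio that can be guaranteed for all $k$ is $\Theta(\varepsilon^{2/3})$. Up to a factor that tends to $1$ when $\varepsilon\to0$ and then $\gamma\to0$, it equals*
$$\left(\frac{3\varepsilon^2}{\eta\ln(1/\gamma)}\right)^{1/3}.$$

The range of $\gamma$ includes the 90th percentile at $\eta=0.2$, where large auctions have Jaccard similarity close to $2/3$.

**Comparison with IPA.** The tool that [4] offers for tighter constraints is to mix IPA with the uniform allocation. This achieves at most $(L+1)/k$ in the first model. In the second it achieves at most $\varepsilon+1/k$ whenever $\gamma<2\eta(1-\eta)^3$. Our algorithm, *Ranked Discount Allocation* (RDA), improves polynomially on both bounds. It discounts the bids at random, ranks them, and assigns probabilities that decay slowly with rank.

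### 1.2 Other related work

The closest work is [4], from which we take the model, the statistics used to compare users, and the bound $\alpha_\ell+1/k$. Chawla, Rezvan and Sauerberg [5] extend IPA to several slots. Epasto et al. [9] and Goldberg, Fanti and Shah [10] prove tradeoffs between quality and smoothness for randomized selection. These works compare inputs by a distance between scores. On the logarithmic scale relevant here, a deleted bid is infinitely far from the original.

Stability under deletions has been studied for graph algorithms [17] and for classifiers [16]. Shen et al. [15] bound the effect that one advertiser's diversity constraints have on the others. We know of no earlier welfare bounds for either of our conditions.

Several of our ingredients are standard. Allocating by rank is familiar from position auctions [2]. Our weights have the clipped form of sparsemax [12], applied to a function of rank. If all weight is placed on the first rank, RDA is report-noisy-max with exponential noise on the logarithms of the bids [6, 13]. Inequality (4) below is the "new better than used" property from reliability theory [1]. Our first impossibility proof resembles the packing arguments of differential privacy [11], and our second iterates a two-point testing argument.

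### 1.3 Outline for the rest of the paper

Section 2 defines the two stability conditions. Section 3 presents the algorithm and states our results. Section 4 analyzes the algorithm under arbitrary missing bids, and Section 5 shows that it is optimal. Section 6 treats random missing bids.

## 2 Ad Auctions with Missing Bids

There are $k\ge2$ advertisers and one slot. A user is described by a value vector $v\in[0,\infty)^k$, in which a zero denotes a missing bid. The set of *bidders* is $S(v)=\{i:v_i>0\}$. For $T\subseteq[k]$, the vector $v_T$ keeps only the bids of advertisers in $T$.

An allocation rule returns probabilities $a_i(v)\ge0$ with $\sum_i a_i(v)\le1$. As in [3], the slot may stay empty. Our impossibility results apply in particular to rules that always fill it. A rule has *approximation ratio* $\rho$ if $\sum_i v_ia_i(v)\ge\rho\max_i v_i$ for every $v$. It can be implemented truthfully if each $a_i$ is non-decreasing in $v_i$ [14].

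**Comparing two users.** Let $C=S(v)\cap S(v')$ be nonempty. The experiments in [4] use the quantities
$$J=\frac{|C|}{|S(v)\cup S(v')|},\qquad \lambda=\max_{i\in C}\max\Big\{\frac{v_i}{v_i'},\frac{v_i'}{v_i}\Big\},\qquad d(v,v')=\max_{i\in C}|a_i(v)-a_i(v')|.$$
We set $d(v,v')=0$ when $C$ is empty. A rule is *value stable* with respect to $f_\ell$ if $d(v,v')\le f_\ell(\lambda)$ whenever $S(v)=S(v')$.

**Definition 3.** A rule is **$(\ell,L)$-Jaccard stable** if $d(v,v')\le1-\lambda^{-2\ell}J^L$ for all $v,v'$ with a common bidder.

**Definition 4.** Let $T,T'$ be independent random subsets of $[k]$, each omitting every advertiser independently with probability $\eta$. A rule is **$(\eta,\varepsilon,\gamma)$-dropout stable** if $\Pr[d(v_T,v_{T'})>\varepsilon]\le\gamma$ for every $v$.

Definition 4 constrains the allocations that users receive once the missing bids are realized, which is what the experiments measure. Together with value stability, it also covers users who are merely similar. Indeed, if $S(v)=S(v')$, then passing through $v_{T'}$ gives
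$$\Pr\big[d(v_T,v'_{T'})>f_\ell(\lambda)+\varepsilon\big]\le\gamma,$$
where $\lambda$ is the ratio between $v$ and $v'$.

**Example 5 (Capped IPA).** Capped IPA [4] runs IPA with probability $\mu$ and otherwise picks uniformly from $[k]$. On a vector with one bid, its ratio is at most $\mu+1/k$. The welfare analysis in [4] shows that IPA gives the highest bidder at least $1-y^\ell$, where $y$ is the ratio of the second-highest bid to the highest.

Take $v=(1/\tau,1,\tau,\dots,\tau)$ and delete the first bid. As $\tau\to0$, the allocation of advertiser 2 changes by $\mu-o(1)$, while $\lambda=1$ and $J=1-1/k$. Jaccard stability therefore forces $\mu\le L/k$.

Now take $v=(1/\tau,1,0,\dots,0)$. With probability $2\eta(1-\eta)^3$, advertiser 2 lies in both $T$ and $T'$ and advertiser 1 lies in exactly one of them. If this probability exceeds $\gamma$, dropout stability forces $\mu\le\varepsilon$.

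## 3 The Ranked Discount Allocation algorithm and our results

Deleting a bid moves every lower bidder up by one rank, so the probability of being shown should change slowly with rank. Ranks can also jump when values change slightly, so we first add noise. The smaller the largest probability is, the less noise we need.

**Algorithm 1 (RDA).** The parameters are $\ell>0$ and weights $w_0\ge w_1\ge\dots\ge0$ with $w_0>0$ and $\sum_jw_j\le1$.

1. Draw independent $U_1,\dots,U_k$ uniformly from $[1-w_0,1]$. The *discounted bid* of $i$ is $v_iU_i^{1/\ell}$.
2. For each bidder $i$, let $R_i$ be the number of bidders with a larger discounted bid.
3. Show the ad of bidder $i$ with probability $w_{R_i}$.

Ties between bidders have probability zero. The allocation is $a_i(v)=\mathbb E[w_{R_i}]$ for bidders, and zero for the other advertisers.

### 3.1 Incentive compatibility

For fixed discounts, raising $v_i$ cannot increase $R_i$. Hence $a_i$ is non-decreasing in $v_i$, and RDA is truthful with the usual payments. It uses no prior.

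### 3.2 Arbitrary missing bids

Write $x_+=\max\{x,0\}$ and $h(j)=(1-j/k)_+^L$. Define $\beta$ and the weights by
$$w_j=\big(\beta-1+h(j)\big)_+,\qquad \sum_{j\ge0}w_j=1.\tag{1}$$
The sum is continuous and strictly increasing in $\beta\ge0$. It is zero at $\beta=0$ and exceeds one at $\beta=1$. So (1) determines a unique $\beta\in(0,1)$, and we have $w_0=\beta$ and $w_k=0$. Appendix A shows that, for $L\ge1$,
$$\frac{\sqrt{2L/k}}{1+\sqrt{2L/k}}\le\beta\le\sqrt{2L/k}.\tag{2}$$

**Theorem 6.** *Let $k\ge2$, $\ell>0$ and $L\ge1$. RDA with the weights (1) is $(\ell,L)$-Jaccard stable and has approximation ratio at least $\min\{\alpha_\ell,\beta\}$.*

**Theorem 7.** *For the same parameters, no $(\ell,L)$-Jaccard stable rule has approximation ratio greater than $\min\{\alpha_\ell+1/k,\beta\}$.*

The optimum is therefore exactly $\beta$ whenever $\beta\le\alpha_\ell$. By (2), this holds for example when $\ell\ge1$ and $k\ge4L$.

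**Remark 8.** Let $M$ be the number of positive weights in (1). Since $h(j)\le e^{-Lj/k}$, we have $M\le1+\frac kL\ln\frac1{1-\beta}$, which is $(1+o(1))\sqrt{2k/L}$ as $L/k\to0$. If a user has at least $M$ bids, RDA always fills the slot. The winner's value is then at least $(1-\beta)^{1/\ell}$ times the $M$-th highest bid, so the loss is small when the top $M$ bids are close together.

### 3.3 Random missing bids

Fix $\eta\in(0,1)$ and $0<\gamma<2\eta(1-\eta)^2/(1+\eta)^2$. With $\Phi$ the standard normal distribution function, set
$$p=1-\eta,\qquad q=\frac{\sqrt{\gamma/2}}{p},\qquad z=\Phi^{-1}(1-q),\qquad \delta=\frac1{4+\ln(1/\gamma)},\qquad \Lambda=\ln\frac{24}{\delta\gamma}.$$
The assumption on $\gamma$ says that $q^2<\eta/(1+\eta)^2\le1/4$, so $z>0$. Define
$$c_-=(1-\sqrt\delta)\Big(\frac3\Lambda\Big)^{1/3},\qquad c_+=\Big(\frac3{(1-q)z^2}\Big)^{1/3}.$$

**Theorem 9.** *Fix $\ell>0$, and $\eta,\gamma$ as above.*

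*(a) Let $c<c_-$. For all sufficiently small $\varepsilon$, there are weights for which RDA, for every $k$, is value stable with respect to $f_\ell$, is $(\eta,\varepsilon,\gamma)$-dropout stable, and has approximation ratio at least $c(\varepsilon^2/\eta)^{1/3}$.*

*(b) Let $c>c_+$. There is a constant $K$ such that, for all sufficiently small $\varepsilon$ and all $k\ge K\varepsilon^{-2/3}$, no $(\eta,\varepsilon,\gamma)$-dropout stable rule has approximation ratio $c(\varepsilon^2/\eta)^{1/3}$.*

As $\gamma\to0$ with $\eta$ fixed, both $\Lambda$ and $z^2$ are asymptotic to $\ln(1/\gamma)$. Hence $c_-$ and $c_+$ are both asymptotic to $(3/\ln(1/\gamma))^{1/3}$, which gives Theorem 2.

## 4 An analysis of Ranked Discount Allocation

Theorem 6 rests on two lemmas. The first bounds the effect of changing values and bidders at the same time.

**Lemma 10.** *Consider RDA with any weights. Let $i$ bid in both $v$ and $v'$, let $m=|S(v')\setminus S(v)|$, and let $\kappa=\lambda^{-2\ell}$. Then*
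$$a_i(v)-a_i(v')\le1-\kappa+\kappa\max_{r\ge0}(w_r-w_{r+m}).$$
*In particular, RDA is value stable with respect to $f_\ell$.*

The second explains why the two losses do not multiply. Discounting can push the highest bidder down the ranking, but only when other bidders have substantial values. For suitable weights, those bidders make up the lost welfare.

**Lemma 11.** *Suppose the weights sum to one, $w_0<1$, $w_k=0$, and $w_0w_{m+t}\le w_mw_t$ for all $m,t\ge0$. Then RDA has approximation ratio at least $\min\{\alpha_\ell,w_0\}$.*

**Proof of Theorem 6.** Take $v,v',i,m$ as in Lemma 10. We have
$$J\le\frac{|S(v)\cap S(v')|}{|S(v')|}=1-\frac m{|S(v')|}\le1-\frac mk.$$
Since $L\ge1$, the function $h$ is convex and non-increasing. Therefore
$$w_r-w_{r+m}\le h(r)-h(r+m)\le1-h(m)\le1-J^L.\tag{3}$$
Lemma 10 now gives $a_i(v)-a_i(v')\le1-\kappa J^L$. Exchanging $v$ and $v'$ proves Jaccard stability.

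For welfare, we check that
$$w_0w_{m+t}\le w_mw_t\qquad\text{for all }m,t\ge0.\tag{4}$$
We may assume $w_{m+t}>0$, so that $w_m$ and $w_t$ are positive too. Put $x=1-\beta$. Since $h(m+t)\le h(m)h(t)$,
$$w_mw_t-w_0w_{m+t}\ge(h(m)-x)(h(t)-x)-(1-x)(h(m)h(t)-x).$$
The right side equals $x(1-h(m))(1-h(t))\ge0$. Lemma 11 completes the proof. ∎

We now prove the two lemmas.

**Proof of Lemma 10.** We couple the two runs, using the same $U_j$ for every $j\ne i$. Let $U_i$ and $U_i'$ be the draws of advertiser $i$ on $v$ and on $v'$.

The variable $\kappa U_i'$ is uniform on $[\kappa(1-w_0),\kappa]$. On $[1-w_0,\kappa]$, its density is at least that of $U_i$. So we can couple the draws, independently of the others, to have $\kappa U_i'=U_i$ with probability $1-\theta$, where
$$\theta=\min\{1,(1-\kappa)/w_0\}.$$

Suppose this event occurs and a common bidder $j$ outranks $i$ on $v'$. Then
$$v_j^\ell U_j\ge\lambda^{-\ell}(v_j')^\ell U_j>\lambda^{-\ell}(v_i')^\ell U_i'\ge\kappa v_i^\ell U_i'=v_i^\ell U_i,$$
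so $j$ also outranks $i$ on $v$. The rank of $i$ on $v'$ thus exceeds its rank on $v$ by at most $m$.

Outside this event, the two weights differ by at most $w_0$. Hence
$$a_i(v)-a_i(v')\le\theta w_0+(1-\theta)\max_r(w_r-w_{r+m}).$$
Finally, $\theta w_0\le1-\kappa$, and $1-\theta\le\kappa$ because $w_0\le1$. ∎

**Proof of Lemma 11.** Write $w=w_0$ and $\rho=\min\{\alpha_\ell,w\}$. Scale the values so that the largest is $1$, and fix an advertiser with that value. Condition on the discounts of all other bidders. List their discounted bids as $y_1\ge y_2\ge\dots\ge y_k$, padding with zeros.

The probability that the discounted bid of the fixed advertiser falls below $y\in[0,1]$ is
$$Q(y)=\frac{(y^\ell-1+w)_+}{w}.$$
Its expected allocation is $w-\sum_{j=1}^k(w_{j-1}-w_j)Q(y_j)$. The bidder with discounted bid $y_j$ has value at least $y_j$ and expected allocation $w_j+(w_{j-1}-w_j)Q(y_j)$. So the conditional welfare $W$ satisfies
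$$W\ge w+\sum_{j=1}^kw_jy_j-\sum_{j=1}^k(w_{j-1}-w_j)\,Q(y_j)(1-y_j).\tag{5}$$

Next, every $y\in[0,1]$ satisfies
$$w+(1-w)y-wQ(y)(1-y)\ge\rho.\tag{6}$$
If $Q(y)=0$, the left side is at least $w$. Otherwise it equals $1-y^\ell+y^{\ell+1}\ge\alpha_\ell$.

The numbers $\pi_j=(w_{j-1}-w_j)/w$, for $1\le j\le k$, are nonnegative and sum to one. Substituting (6) into (5) gives
$$W\ge\rho+\sum_{j=1}^ke_jy_j,\qquad\text{where } e_j=w_j-(1-w)\pi_j.$$
The $e_j$ sum to zero. By the hypothesis on the weights, their tails satisfy
$$\sum_{j>m}e_j=\sum_{t\ge1}w_{m+t}-\frac{1-w}{w}\,w_m\le\frac{w_m}{w}\sum_{t\ge1}w_t-\frac{1-w}{w}\,w_m=0.$$
All partial sums $e_1+\dots+e_m$ are therefore nonnegative. Since the $y_j$ are non-increasing, summation by parts gives $\sum_je_jy_j\ge0$. Thus $W\ge\rho$. ∎

## 5 Optimality of Ranked Discount Allocation

Any bidder could have been the highest one, had the bids above it been missing. A stable rule must reserve some probability for each of these possibilities. The next lemma makes this precise for an arbitrary constraint on $J$.

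**Lemma 12.** *Let $g:(0,1]\to[0,1]$. Suppose a rule has approximation ratio $\rho$ and satisfies $d(v,v')\le g(J)$ whenever $\lambda=1$. Then*
$$\sum_{j=0}^{k-1}\big(\rho-g(1-j/k)\big)_+\le1.$$

**Proof.** Let $v_i=\tau^i$ for a small $\tau>0$, and obtain $v^{(j)}$ by deleting the first $j$ bids. The welfare on $v^{(j)}$ is at most $\tau^{j+1}\big(a_{j+1}(v^{(j)})+\tau\big)$, and the optimum is $\tau^{j+1}$. Hence $a_{j+1}(v^{(j)})\ge\rho-\tau$.

The pair $v,v^{(j)}$ has $\lambda=1$ and $J=1-j/k$. It follows that
$$a_{j+1}(v)\ge\big(\rho-\tau-g(1-j/k)\big)_+.$$
Sum over $j$ and let $\tau\to0$. ∎

**Proof of Theorem 7.** Apply Lemma 12 with $g(J)=1-J^L$. Comparing with (1) gives $\rho\le\beta$.

The other bound is from [4], and we repeat the argument because our rules may leave the slot empty. On the all-ones vector, some advertiser $i$ receives at most $1/k$. For $y\in(0,1)$, raise its value to $y^{-1/2}$ and lower all other values to $y^{1/2}$. Its allocation is now at most $1/k+1-y^\ell$. The ratio on this vector is at most
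$$y+(1-y)(1/k+1-y^\ell)\le1-y^\ell+y^{\ell+1}+1/k.$$
Minimizing over $y$ gives $\rho\le\alpha_\ell+1/k$. ∎

Lemma 12 also applies to a hard threshold on $J$, such as the one used in the experiments of [4].

**Corollary 13.** *Let $J_0\in(0,1)$. If a rule satisfies $d(v,v')\le\varepsilon$ whenever $\lambda=1$ and $J\ge J_0$, then its approximation ratio is at most $\varepsilon+\frac1{(1-J_0)k}$.*

**Proof.** Take $g(J)=\varepsilon$ for $J\ge J_0$ and $g(J)=1$ otherwise. At least $(1-J_0)k$ terms in Lemma 12 equal $(\rho-\varepsilon)_+$. ∎

**Remark 14.** The widely spread values in Lemma 12 are needed only for the exact constant. Let $m=\lceil\sqrt{k/L}\rceil$ advertisers bid $H>1$, and let the others bid $1$. Some high bidder receives at most $1/m$. After the other high bids are deleted, Jaccard stability allows it at most $1/m+L(m-1)/k$. So with only two distinct bid values, the ratio is already at most $2\sqrt{L/k}+1/H$.

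## 6 Random missing bids

Random deletions make a rank near $j$ fluctuate by about $\sqrt{\eta j}$. The weights can therefore drop by about $\varepsilon$ over that many ranks, which suggests $w_j\approx w_0-\varepsilon\sqrt{j/\eta}$. These weights sum to about $\eta w_0^3/\varepsilon^2$, and this is the source of the exponent $2/3$. We first prove that such weights work, and then that no rule does better.

Throughout this section $\ell,\eta,\gamma$ are fixed, and asymptotic notation refers to $\varepsilon\to0$.

### 6.1 The algorithm

**Proof of Theorem 9(a).** Set
$$N=\big\lceil(9\eta\Lambda/\varepsilon^2)^{1/3}\big\rceil,\qquad j_0=\lceil\delta N\rceil,\qquad w_j=\frac3N\Big(1-\sqrt{\frac{j+j_0}N}\Big)_+.$$
Since $j_0\ge1$, the weights sum to at most $3\int_0^1(1-\sqrt x)\,dx=1$. Lemma 10 gives value stability.

**Welfare.** The bidder of rank zero has value at least $(1-w_0)^{1/\ell}\max_iv_i$. The approximation ratio is therefore at least
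$$w_0(1-w_0)^{1/\ell}=(1-o(1))\,c_-(\varepsilon^2/\eta)^{1/3}.$$

**Reduction to a random walk.** Fix $v$. Use the same discounts on $v_T$ and $v_{T'}$, and order $S(v)$ by discounted bid. Let $Z_r$ and $Z_r'$ count how many of the first $r$ bidders lie in $T$ and in $T'$. Given the discounts, these are independent sums of independent Bernoulli$(p)$ variables. Extend both sums to all $r\ge0$, and put
$$D=\sup_r|w_{Z_r}-w_{Z_r'}|.$$
Then $d(v_T,v_{T'})\le\mathbb E[D\mid T,T']$, and the distribution of $D$ depends on neither $v$ nor $k$.

Let $r^*=\lceil N/p\rceil$. Let $\mathcal G$ be the event that $\min\{Z_r,Z_r'\}\ge pr-\delta N/2$ for all $r\le r^*$. By Hoeffding's inequality and a union bound, $\mathcal G$ fails with probability $e^{-\Omega(N)}$.

On $\mathcal G$, both weights vanish for $r\ge r^*$. Write $M_r=Z_r-Z_r'$. The inequality $|\sqrt x-\sqrt y|\le|x-y|/(2\sqrt{\min\{x,y\}})$ shows that on $\mathcal G$,
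$$D\le uY,\qquad\text{where}\quad u=3\sqrt{\eta/2}\,N^{-3/2},\qquad Y=\max_{r\le r^*}\frac{|M_r|}{\sqrt{2\eta\,(pr+\delta N/2)}}.$$

**An exponential moment.** Let $t=\sqrt{2\Lambda}$, and let $s_b=b\delta N/2$ for integers $b\ge1$. For large $N$, every $r\le r^*$ has an index $b\le2/\delta+2$ with $pr<s_b\le pr+\delta N/2$. Hence
$$Y\le\max_{b\le2/\delta+2}\ \max_{r\le s_b/p}\frac{|M_r|}{\sqrt{2\eta s_b}}.$$
The walk $M_r$ is a symmetric martingale with $\mathbb E e^{xM_r}=\big(1+2\eta p(\cosh x-1)\big)^r$. Take $x=t/\sqrt{2\eta s_b}$, which tends to zero. Doob's $L^2$ inequality, applied to the submartingales $e^{\pm xM_r/2}$, gives
$$\mathbb E\max_{r\le s_b/p}e^{x|M_r|}\le8\exp\big(2\eta s_b(\cosh x-1)\big)=(8+o(1))\,e^{t^2/2}.$$
Since $\delta\le1/4$, there are at most $2.5/\delta$ indices $b$. So $\mathbb Ee^{tY}\le(20/\delta+o(1))e^{t^2/2}$.

We always have $D/u\le3/(Nu)=O(\sqrt N)$, so the failure of $\mathcal G$ contributes $o(1)$ to $\mathbb Ee^{tD/u}$. By Jensen's inequality, for small $\varepsilon$,
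$$\mathbb E\,e^{t\,d(v_T,v_{T'})/u}\le\mathbb E\,e^{tD/u}\le\frac{24}\delta\,e^{t^2/2}.$$
Markov's inequality gives $\Pr[d(v_T,v_{T'})>tu]\le(24/\delta)e^{-\Lambda}=\gamma$. Finally, $tu=3\sqrt{\eta\Lambda}\,N^{-3/2}\le\varepsilon$. ∎

### 6.2 The impossibility result

The argument of Lemma 12 does not apply directly. It is exponentially unlikely that all bids above a given advertiser go missing, so a rule may treat that event as a failure. A general rule may also depend on which bids are missing, and not only on how many. We handle both issues by adding competitors in batches and tracking the worst set of competitors of each size.

**Proof of Theorem 9(b).** Suppose a dropout stable rule has ratio $\rho=c(\varepsilon^2/\eta)^{1/3}$. Let $v_j=\varepsilon^j$ for $j\in[k]$, and fix an advertiser $i$.

For $B\subseteq\{1,\dots,i-1\}$, form a random set of bidders as follows. Keep $i$, keep each member of $B\cup\{i+1,\dots,k\}$ independently with probability $p$, and delete everyone else. Let $X_B$ be the resulting allocation of $i$. For $0\le r\le i-1$, define
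$$P_r(t)=\min_{|B|=r}\Pr[X_B\ge t].$$
When $B$ is empty, $i$ is the highest bidder by a factor of at least $1/\varepsilon$. As in Lemma 12, this gives $P_0(\rho-\varepsilon)=1$.

**Step 1: Three inequalities.** Apply dropout stability to $v_{B\cup\{i,\dots,k\}}$. With probability $p^2$, advertiser $i$ is kept in both copies. Its two allocations are then independent copies of $X_B$. Hence
$$2p^2\Pr[X_B\ge t]\,\Pr[X_B<t-\varepsilon]\le\gamma.$$
Whenever $P_r(t)>0$, it follows that
$$P_r(t-\varepsilon)\ge1-\frac{q^2}{P_r(t)}.\tag{7}$$

Any given member of $B$ is deleted with probability $\eta$, so
$$P_{r+1}(t)\ge\eta P_r(t).\tag{8}$$

Finally, for $r\le r'\le i-1$,
$$P_{r'}(t)\ge P_r(t)-d_{\rm TV}\big(\mathrm{Bin}(r,p),\mathrm{Bin}(r',p)\big).\tag{9}$$
To see this, fix $B'$ of size $r'$. Let $\varphi(n)$ be the probability that $X_{B'}\ge t$, given that exactly $n$ members of $B'$ are kept. Then $\Pr[X_{B'}\ge t]=\mathbb E\varphi(\mathrm{Bin}(r',p))$.

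Now let $B$ be a uniformly random subset of $B'$ of size $r$. Given that $n$ members of $B$ are kept, they again form a uniformly random $n$-subset of $B'$. Therefore
$$\mathbb E\varphi(\mathrm{Bin}(r,p))=\mathbb E_B\Pr[X_B\ge t]\ge P_r(t).$$
Since $0\le\varphi\le1$, inequality (9) follows.

**Step 2: Adding one competitor.** Put $x_0=1/(1+\eta)$. By the assumption on $\gamma$,
$$\sigma:=x_0(1-x_0)-q^2>0.$$
If $P_r(t)\ge x_0$, then (8) gives $P_{r+1}(t)\ge1-x_0$. For $x\in[1-x_0,x_0]$ we have $1-q^2/x\ge x+\sigma$. So at most $\lceil1/\sigma\rceil$ applications of (7) bring the probability back up to $x_0$. By induction,
$$P_r\big(\rho-\varepsilon-\lceil1/\sigma\rceil r\varepsilon\big)\ge x_0>q.\tag{10}$$

**Step 3: Adding a batch of competitors.** Choose $0<\zeta<\zeta'<z$ with $(1-q)c^3\zeta^2>3$. This is possible because $c>c_+$.

Suppose $0\le\sqrt{r'}-\sqrt r\le\zeta'\sqrt{\eta/p}$ and $r\to\infty$. The means of the two binomials in (9) then differ by at most $2\zeta'+o(1)$ standard deviations, and the ratio of their variances tends to one. By the local central limit theorem, uniformly over such $r'$, their total variation distance is at most $1-2\Phi(-\zeta')+o(1)$. Since $\Phi(-\zeta')>q$, this is below $1-2q$ once $r$ is at least some constant $r_0$.

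For such $r$ and $r'$, inequalities (7) and (9) give
$$P_r(t)>q\quad\Longrightarrow\quad P_r(t-\varepsilon)>1-q\quad\Longrightarrow\quad P_{r'}(t-\varepsilon)>q.$$
After enlarging $r_0$, we can always choose an integer $r'$ with $\sqrt{r'}-\sqrt r$ between $\zeta\sqrt{\eta/p}$ and $\zeta'\sqrt{\eta/p}$. The last batch may be shorter.

Use (10) to reach $\min\{r_0,i-1\}$. Then use at most $1+\sqrt{p(i-1)/\eta}\,/\zeta$ batches to reach $i-1$, and apply (7) once more. We obtain
$$\Pr\big[X_{\{1,\dots,i-1\}}\ge A-b\sqrt{i-1}\big]>1-q,\qquad A=\rho-C\varepsilon,\quad b=\frac\varepsilon\zeta\sqrt{\frac p\eta},\tag{11}$$
where the constant $C$ does not depend on $i$, $k$ or $\varepsilon$.

**Step 4: Summing the allocations.** We have $A=(1-o(1))\rho$ and $(A/b)^2=O(\varepsilon^{-2/3})$. Choose $K$ so that $k\ge(A/b)^2$. Let $T$ keep every advertiser independently with probability $p$. By (11),
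$$1\ge\sum_i\mathbb E\,a_i(v_T)\ge p(1-q)\sum_{r=0}^{k-1}\big(A-b\sqrt r\big)_+\ge p(1-q)\frac{A^3}{3b^2}.$$
The right side equals $(1-o(1))(1-q)c^3\zeta^2/3$. This exceeds one for small $\varepsilon$, a contradiction. ∎

**Remark 15.** Only advertisers $i=O(\varepsilon^{-2/3})$ contribute in Step 4. So dropout stability is used only on vectors with $k-O(\varepsilon^{-2/3})$ bids. As $k\to\infty$, the Jaccard similarity of their two random copies converges in probability to $(1-\eta)/(1+\eta)$. Discarding pairs below any smaller threshold changes $\gamma$ by $o(1)$. The bound therefore survives such a filter when $k$ is large enough.

**Remark 16.** Part (b) needs some restriction on $\gamma$. Consider highest-bid-wins with a fixed order for breaking ties. It gives the same allocation on $v_T$ and $v_{T'}$ unless the best bidder in $T\cup T'$ lies in only one of the two sets. It is therefore $(\eta,0,2\eta/(1+\eta))$-dropout stable. Our restriction on $\gamma$ agrees with this threshold up to a factor $1+O(\eta)$.

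## 7 Future work

Our weights for arbitrary missing bids are tuned to $k$. It would be useful to know the best guarantee as a function of the number of bids a user actually receives, and the best guarantee when the slot must always go to a bidder. For random missing bids, the leading constant is open for fixed $\gamma$, as is the effect of value stability above the threshold of Remark 16. Finally, bids that disappear because budgets run out are neither independent nor arbitrary, and the right model for them may lie between the two studied here.

## A Proof of the estimate (2)

Let $s=L/k$. Since $L\ge1$, we have $1-sj\le h(j)\le e^{-sj}$ and $\beta/s\le k$. The lower bound on $h$ gives
$$1\ge\sum_{j=0}^{k-1}(\beta-sj)_+\ge\int_0^k(\beta-sx)_+\,dx=\frac{\beta^2}{2s},$$
so $\beta\le\sqrt{2s}$.

The upper bound on $h$, with the substitution $y=1-e^{-sx}$, gives
$$1-\beta\le\int_0^\infty\big(\beta-1+e^{-sx}\big)_+\,dx=\frac1s\int_0^\beta\frac{\beta-y}{1-y}\,dy\le\frac{\beta^2}{2s(1-\beta)}.$$
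Hence $\beta/(1-\beta)\ge\sqrt{2s}$, which is the remaining inequality in (2). ∎
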